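\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\Ghat}{\widehat{G}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\res}{res}

\title{Distribution-Free Search for the Root of a Monotone Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning procedures must find where a monotone population curve crosses a target level. Often the curves contributed by individual examples are not monotone, and their values at different parameters are arbitrarily dependent. This is noisy binary search in which every example may be reused at every parameter. We determine its sample complexity. For $K$ parameter values and bounded observations, accuracy $\eps$ with confidence $1-\delta$ takes
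\[
\Theta\left(\frac{\log(1/\delta)}{\eps^2}+\frac{\log\log K}{\eps}\right)
\]
examples. The size of the search space therefore cannot be ignored, but it enters only a second-order term. Our procedure learns a search tree by multiplicative weights, with a Hilbert transform as the score, and then descends the tree using pointwise confidence bounds. We obtain matching upper and lower bounds for four further problems:
(1) risk control when the risk is monotone but the loss is not;
(2) uniform estimation of a monotone mean;
(3) search with heavy-tailed observations; and
(4) finding a near-stationary point of a smooth convex risk from non-convex losses in any fixed dimension, where the dependence on smoothness is exactly doubly logarithmic.
\end{abstract}

\section{Introduction}

Tuning a one-dimensional parameter is usually easy because some quantity moves in a known direction. A larger prediction set misses less often, and the derivative of a convex risk increases. Frequently, however, this is true only on average. More computation may lower a model's error rate while turning some correct answers into wrong ones. A doubly robust estimate of a monotone risk is unbiased at each parameter, but need not be monotone. A convex population risk may be an average of non-convex losses.

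As an example, suppose we want the smallest of $K$ compute budgets at which a model errs on about $10\%$ of inputs. We run the model on $n$ validation examples at all budgets. Each column of the resulting table estimates one error rate to within about $n^{-1/2}$, and the true rates decrease from left to right. If every row also decreased, the empirical curve would be uniformly accurate. Since the rows are arbitrary, it can be wrong by $\sqrt{\log K/n}$, and it can cross the target far from the true crossing. Is this error unavoidable?

Formally, we observe i.i.d.\ copies of a random vector $X\in\R^K$ whose mean satisfies $\mu_1\le\dots\le\mu_K$. Nothing is assumed about the dependence between coordinates. We subtract the target level, so that it is zero, and set $\mu_0=-\infty$ and $\mu_{K+1}=+\infty$.

\begin{definition}[Approximate crossing]
An index $k\in\{0,\dots,K\}$ is an \emph{$\eps$-crossing} of $\mu$ if $\mu_k\le\eps$ and $\mu_{k+1}\ge-\eps$.
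\end{definition}

\noindent We ask how many observations are needed to return an $\eps$-crossing with probability at least $1-\delta$.

\subsection*{Related work}

Locating the root of a monotone mean goes back to Robbins and Monro \cite{robbins}, and two versions are well understood. If only one coordinate of each observation may be read, the problem is noisy binary search. It costs $\Theta(\eps^{-2}\log K)$ bounded observations at constant confidence \cite{karp,gretta}, and reweighting algorithms for it date to \cite{horstein,burnashev}. If every observation is itself monotone and bounded, inequalities of Dvoretzky--Kiefer--Wolfowitz type \cite{massart,nguyen} give $\Theta(\eps^{-2})$. Our problem lies between these two. We know of no published bound that narrows the gap between them.

Our starting point is an observation of Bates, Angelopoulos, Lei, Malik and Jordan \cite{bates}. When the risk is monotone, a threshold chosen from the data can be unsafe only if a confidence bound fails at the population boundary. That boundary is not random, so a pointwise bound suffices. The abstract form of their theorem needs no monotonicity of the individual losses. It guarantees that the threshold is safe, and leaves aside how conservative it is. Later work treats general risks by multiple testing \cite{ltt}, and treats monotone risks with non-monotone losses asymptotically \cite{crc}. Taking a union bound only over the runs that an algorithm could have on accurate data is also the idea behind Freund's self-bounding algorithms \cite{freund}.

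The same issue arises in stochastic optimization. Foster et al.\ \cite{foster} show that $O(\sigma^2\eps^{-2}\log^3(HR/\eps))$ samples suffice to find an $\eps$-stationary point of an $H$-smooth convex risk with a minimizer within distance $R$. In one dimension they remove the dependence on $H$ entirely. Their sample complexity analysis assumes that every loss is convex, and they ask whether this assumption can be dropped. Their lower bound on the number of samples is $\Omega(\sigma^2/\eps^2)$. Reductions to noisy binary search \cite{foster,lee} give larger lower bounds, but these count queries, not examples.

We borrow two tools. One is the identity behind Zygmund's exponential integrability theorem for conjugate functions \cite[Ch.~VII]{zygmund}. The Hilbert kernel has previously been used to prove lower bounds for thresholds \cite{forster,hoyer}, and here it drives an algorithm. The other is the inversion of an erasure channel, as in lossy population recovery \cite{dvir}.

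\subsection*{Our contribution}

We determine the sample complexity of finding a crossing up to universal constants, jointly in the number of parameters, the accuracy, the confidence, and the range and second moment of the observations (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For bounded observations the optimal error is of order
\[
\sqrt{\frac{\log(1/\delta)}{n}}+\frac{\log\log K}{n}.
\]
We also solve the analogous problem for monotone equations in every fixed dimension (Theorem~\ref{thm:multi}). This answers the question of \cite{foster} in fixed dimension, with the exact rate. We do not address its dimension-free form.

\section{Bisection with Pointwise Confidence Bounds}

This section extends the argument of \cite{bates} from one deterministic point to a deterministic path. The extension controls the error on both sides of the crossing.

\subsection{Setting and notation}

For $0<\sigma\le B\le\infty$, let $\M(K,\sigma,B)$ be the class of distributions of $X\in\R^K$ with nondecreasing mean such that $|X_i|\le B$ and $\E X_i^2\le\sigma^2$ for all $i$. We write $\ell(K)=\log\log(K+16)$. The letters $c$ and $C$ without subscripts denote positive universal constants, except where $c$ is explicitly a point.

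Fix a tolerance $\eta>0$. The set of $2\eta$-crossings is an interval of integers:
\begin{equation}\label{eq:J}
J=\{a,\dots,b\},\qquad a=\#\{i:\mu_i<-2\eta\},\qquad b=\#\{i:\mu_i\le2\eta\},
\end{equation}
where $i$ ranges over $1,\dots,K$. This set is unknown, but it is not random. A \emph{weight vector} $w$ is a probability vector on $\{0,\dots,K\}$ with positive entries, and $w(J)=\sum_{k\in J}w_k$.

\subsection{The procedure}

Suppose we have a weight vector $w$ and estimates $\muhat_1,\dots,\muhat_K$ such that
\begin{equation}\label{eq:pointwise}
P\big(|\muhat_i-\mu_i|>\eta \,\big|\, w\big)\le\beta\qquad\text{for each fixed } i.
\end{equation}
All $K$ estimates may be computed from the same data. For example, take the median of the means of $\lceil8\log(1/\beta)\rceil$ groups of $\lceil4\sigma^2/\eta^2\rceil$ observations that are independent of $w$. This satisfies \eqref{eq:pointwise} by the inequalities of Chebyshev and Hoeffding. Set $\muhat_0=-\infty$ and $\muhat_{K+1}=+\infty$, and run Algorithm~\ref{alg:bisect}.

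\begin{algorithm}[ht]
\caption{Weighted Bisection}\label{alg:bisect}
\begin{algorithmic}[1]
\State $I\gets\{0,\dots,K\}$
\Loop
\State $k\gets$ the smallest element of $I$ with $w(\{j\in I:j\le k\})\ge w(I)/2$
\If{$\muhat_k>3\eta$} $I\gets\{j\in I:j<k\}$ \Comment{move left}
\ElsIf{$\muhat_{k+1}<-3\eta$} $I\gets\{j\in I:j>k\}$ \Comment{move right}
\Else{} \Return $k$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity of weighted bisection]\label{thm:bisect}
Suppose $\mu$ is nondecreasing and \eqref{eq:pointwise} holds. Then Algorithm~\ref{alg:bisect} terminates, and it returns a $4\eta$-crossing with probability at least
\[
1-2\beta\left(1+\E\log_2\frac{1}{w(J)}\right).
\]
\end{theorem}

Proofs are collected in Appendix~\ref{app:proofs}. The algorithm chooses its comparisons adaptively. Until it meets an inaccurate estimate, however, it follows a path determined by $w$ and $\mu$ alone. We pay for the length of that path and for no other coordinate.

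\section{Learning the Weights}

\subsection{Illustrative case: uniform weights}

With uniform weights, $w(J)\ge1/(K+1)$. Theorem~\ref{thm:bisect} then gives a crossing from
\[
O\left(\frac{\sigma^2}{\eps^2}\Big(\ell(K)+\log\frac1\delta\Big)\right)
\]
observations. This already improves exponentially on the $\log K$ of a union bound. To do better, we spend part of the sample on finding weights for which the path has constant expected length.

\subsection{A Hilbert transform score}

We need a score for each candidate $k$ that rewards negative coordinates to its left and positive coordinates to its right. The reward should be collected at all scales at once, while the normalizing constant of the weights stays small.

Let $\nu$ be the arcsine law on $[-1,1]$, with density $1/(\pi\sqrt{1-x^2})$. Given $w$, cut $[-1,1]$ into consecutive closed intervals $C_0,\dots,C_K$ with $\nu(C_k)=w_k$. Define
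\[
V_k(y)=\frac1{w_k}\int_{C_k}\log|y-x|\,d\nu(x),\qquad y\in[-1,1],
\]
and let $c_k$ be the leftmost minimizer of $V_k$ on $C_k$. We will see that $c_0=-1$ and $c_K=1$. The score of candidate $k$ on a vector $v\in\R^K$ is
\begin{equation}\label{eq:score}
S_k(v)=\sum_{i=1}^Kv_i\big(V_k(c_i)-V_k(c_{i-1})\big).
\end{equation}
In words, we form the step function equal to $v_i$ on $(c_{i-1},c_i)$, take its Hilbert transform, and average the result over $C_k$.

The first property of the score is that it cannot be large for many candidates at once, whatever the vector.

\begin{prop}[Normalizing constant]\label{prop:zygmund}
If $|v_i|\le B$ for all $i$ and $0\le\theta\le1/(5B)$, then
\[
\log\sum_{k=0}^Kw_ke^{\theta S_k(v)}\le17\,\theta^2\sum_{i=1}^K\nu([c_{i-1},c_i])\,v_i^2 .
\]
\end{prop}

The second property is that the candidates in $J$ score well when their weight is small. To allow for truncation, we state it for any vector $m$ satisfying
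\begin{equation}\label{eq:bracket}
m_i\le-\eta\ \ (i\le a),\qquad|m_i|\le3\eta\ \ (a<i\le b),\qquad m_i\ge\eta\ \ (i>b).
\end{equation}
By \eqref{eq:J}, this holds whenever $\|m-\mu\|_\infty\le\eta$.

\begin{prop}[Drift]\label{prop:drift}
If $m$ satisfies \eqref{eq:bracket}, then
\[
\frac1{w(J)}\sum_{k\in J}w_kS_k(m)\ge2\eta\left(\log\frac1{w(J)}-13\right).
\]
\end{prop}

In classical noisy binary search, each observation lowers $\log(1/w(J))$ by a fixed amount. Proposition~\ref{prop:drift} says that a whole vector lowers it by a fixed \emph{fraction}, because each of the roughly $\log(1/w(J))$ scales around $J$ contributes order $\eta$.

\subsection{The sample complexity}

Algorithm~\ref{alg:weights} applies multiplicative weights to this score. Its step sizes and stopping time are deterministic.

\begin{algorithm}[ht]
\caption{Hilbert Transform Weights}\label{alg:weights}
\begin{algorithmic}[1]
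\Require $0<\eta\le\sigma\le B<\infty$
\State $w\gets$ uniform, \quad $\psi\gets\log(K+16)$
\While{$\psi>1$}
\State $\theta\gets\min\{1/(5B),\ \eta\psi/(17\sigma^2)\}$
\State draw a new observation $X$ and compute the scores \eqref{eq:score} for the current $w$
\State replace $w_k$ by $w_ke^{\theta S_k(X)}$ for all $k$, and normalize
\State $\psi\gets(1-\theta\eta)\psi$
\EndWhile
\State \Return $w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Constant expected depth]\label{thm:weights}
Suppose $|X_i|\le B$ and $\E X_i^2\le\sigma^2$ for all $i$, and that $m=\E X$ satisfies \eqref{eq:bracket}. Then Algorithm~\ref{alg:weights} uses at most $2+17\sigma^2/\eta^2+5(B/\eta)\ell(K)$ observations, and its output satisfies $\E\log(1/w(J))\le14$.
\end{theorem}

Running Algorithm~\ref{alg:weights} on one part of the sample and Algorithm~\ref{alg:bisect} on the rest gives our main upper bound. Define
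\begin{equation}\label{eq:N}
N=\frac{\sigma^2}{\eps^2}\log\frac1\delta+\min\left\{\frac B\eps,\frac{\sigma^2}{\eps^2}\right\}\ell(K).
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps\le\sigma$ and $\delta\le1/2$. There is a procedure that uses at most $CN$ observations and, for every distribution in $\M(K,\sigma,B)$, returns an $\eps$-crossing with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
When $B\le\sigma^2/\eps$, Bernstein's inequality with a union bound would multiply the variance term $\sigma^2/\eps^2$ by $\log K$. In \eqref{eq:N} the variance term is the same as for a single coordinate. Only the range term $B/\eps$ pays for the search.
\end{remark}

\section{Optimality}

One might hope to remove $K$ altogether, as is possible for monotone observations. The obstruction is that a bounded, unbiased picture of a step function can be drawn from only two thirds of the binary digits of its location.

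\begin{prop}[Erasure construction]\label{prop:erasure}
Let $D\ge36$ be an integer and $A\ge6\eps$. There are distributions $P_1,\dots,P_{2^D}$ on $[-A,A]^{2^D}$ with the following properties.
\begin{enumerate}
\item Under $P_k$, we have $\E X_i=2\eps\sgn(i-k)$ for all $i$, and $P(X\ne0)\le6\eps/A$.
\item If $k$ is uniform and $n\le A\log(D)/(60\eps)$, then no procedure using $n$ observations from $P_k$ can output a set of two indices that contains $k$ with probability at least $1/2$.
\end{enumerate}
\end{prop}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le\sigma/6$ and $\delta\le1/8$. Suppose a procedure using $n$ observations returns an $\eps$-crossing with probability at least $1-\delta$ for every distribution in $\M(K,\sigma,B)$. Then $n\ge cN$.
\end{theorem}

In particular, no fixed sample size suffices for all $K$. When $B=\infty$, the simple procedure with uniform weights is already optimal.

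\section{Examples}

\subsection{Risk control without monotone losses}

Let $\lambda_1<\dots<\lambda_K$ index a family of predictors with losses $L(\lambda_i)\in[0,1]$. Assume only that the risk $R(\lambda_i)=\E L(\lambda_i)$ is nonincreasing. Let $\lambda_{K+1}$ be a fallback with zero risk.

\begin{theorem}[Safe and nearly smallest threshold]\label{thm:risk}
Let $0<\eps\le\alpha\le1$ and $\delta\le1/2$. From $C(\eps^{-2}\log(1/\delta)+\eps^{-1}\ell(K))$ calibration points one can choose $\hat\lambda$ such that, with probability at least $1-\delta$,
\[
R(\hat\lambda)\le\alpha\qquad\text{and}\qquad R(\lambda_i)\ge\alpha-2\eps\ \text{ for all }\lambda_i<\hat\lambda .
\]
For $\alpha=1/2$, $\eps\le1/24$ and $\delta\le1/8$, this sample size is optimal up to a constant factor.
\end{theorem}

The first conclusion is the guarantee of \cite{bates}. Scanning downward from the largest threshold does not give the second at this sample size. To see this, let $\alpha=1/2$ and let the losses be independent Bernoulli variables with mean $1/2-3\eps$. Each empirical risk then exceeds $\alpha$ independently, with probability at least $ce^{-Cn\eps^2}$. So unless $n$ is of order $\eps^{-2}\log K$, the scan typically stops in the upper half of the grid, although $\lambda_1$ is the only acceptable answer.

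\subsection{Estimating the whole curve}

Confidence enters \eqref{eq:N} additively, so we can search for many levels on the same data. This gives a substitute for the Dvoretzky--Kiefer--Wolfowitz inequality when only the mean is monotone.

\begin{theorem}[Uniform estimation]\label{thm:curve}
Let $\eps\le\sigma/6$ and $\delta\le1/8$. The number of observations needed to estimate $\mu$ within $\eps$ in the supremum norm, with probability at least $1-\delta$ throughout $\M(K,\sigma,B)$, is
\[
\Theta\left(N+\frac{\sigma^2}{\eps^2}\log\min\Big\{K,\frac\sigma\eps\Big\}\right).
\]
\end{theorem}

\subsection{Heavy tails}

The cost of the search is of lower order in $\eps$ as soon as more than two moments are bounded.

\begin{theorem}[Moment classes]\label{thm:moments}
Let $p\ge2$, $\eps\le1/6$ and $\delta\le1/8$. Over distributions with nondecreasing mean and $\E|X_i|^p\le1$ for all $i$, the sample complexity of finding an $\eps$-crossing is
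\[
\Theta\big(\eps^{-2}\log(1/\delta)+\eps^{-p/(p-1)}\ell(K)\big).
\]
\end{theorem}

\section{Monotone Equations in Several Variables}

We now replace the sequence $\mu$ by a map $G:\R^d\to\R^d$ that is monotone, meaning $\langle G(x)-G(y),x-y\rangle\ge0$. We assume that $G$ is $H$-Lipschitz and has a zero of Euclidean norm at most $R$. An observation is an entire random function $g$ such that
\[
\E g(x)=G(x),\qquad\E\|g(x)-G(x)\|_2^2\le\sigma^2\qquad\text{for each fixed }x.
\]
We assume neither monotonicity nor continuity of $g$. If $G$ is the gradient of a convex risk and $g$ is the gradient of a loss, this is the global oracle model of \cite{foster} without convexity of the losses.

\begin{theorem}[Monotone equations in fixed dimension]\label{thm:multi}
Let $HR/\eps\ge16$, $\eps\le\sigma/6$ and $\delta\le1/8$, and set
\[
N'=\frac{\sigma^2}{\eps^2}\left(\log\log\frac{HR}{\eps}+\log\frac1\delta\right).
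\]
With $C^dN'$ observations one can find $\hat x$ such that $\|G(\hat x)\|_2\le\eps$ with probability at least $1-\delta$. Conversely, $cN'$ observations are necessary for every $d\ge1$, even if $G$ is the gradient of a convex function and the observations are continuously differentiable losses.
\end{theorem}

A union bound over a net would give $\log(HR/\eps)$ in place of $\log\log(HR/\eps)$. Our procedure instead shrinks a cube around a solution by recursively solving the problem on slices through its center. An ambiguous answer on a slice certifies an approximate solution, and an unambiguous one shrinks the cube. As a result, all accurate runs stay inside one deterministic set, whose size is polylogarithmic in $HR/\eps$ for fixed $d$. Pointwise bounds on that set suffice.

The lower bound shows that the smoothness-free one-dimensional result of \cite{foster} cannot extend to non-convex losses. Their accuracy criterion is in expectation, and the lower bound transfers to it by Markov's inequality.

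\section{Discussion}

Monotonicity of the population curve removes almost all of the cost of searching on reused data. What remains is a doubly logarithmic term, and the tails of the observations determine whether it is of first or second order. We have not optimized constants or running time. Two questions remain in several variables: whether the factor $C^d$ in Theorem~\ref{thm:multi} can be made polynomial in $d$, and whether bounded observations again move the doubly logarithmic factor into a lower-order term.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Bisection and weights}

\begin{proof}[Proof of Theorem~\ref{thm:bisect}]
Throughout the run, $\muhat_{\min I}<-3\eta$ and $\muhat_{\max I+1}>3\eta$. So the algorithm never moves left from $\min I$ or right from $\max I$. Hence $I$ stays nonempty, and the algorithm terminates because $I$ shrinks at each move.

Condition on $w$. Define a \emph{reference run} that selects $k$ by the same rule, moves right if $k<a$, moves left if $k>b$, and stops if $k\in J$. The candidates it visits depend only on $w$ and $\mu$. Its interval always contains $J$, and each move at least halves the weight of the interval. It therefore visits at most $1+\log_2(1/w(J))$ candidates.

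Let $\mathcal E$ be the event that $\muhat_k$ and $\muhat_{k+1}$ are within $\eta$ of $\mu_k$ and $\mu_{k+1}$ for all these candidates $k$. The conventional values at $0$ and $K+1$ count as accurate. By \eqref{eq:pointwise},
\[
P(\mathcal E^c\mid w)\le2\beta\big(1+\log_2(1/w(J))\big).
\]

Suppose $\mathcal E$ holds and the algorithm is at a candidate $k$ of the reference run. If $k\le b$, then $\muhat_k\le3\eta$, so it does not move left. If $k\ge a$, then $\muhat_{k+1}\ge-3\eta$, so it does not move right. Thus it either stops or makes the reference move, and it stops if $k\in J$. By induction it stops at a candidate of the reference run. There, $\mu_k\le\muhat_k+\eta\le4\eta$ and $\mu_{k+1}\ge\muhat_{k+1}-\eta\ge-4\eta$. Take the expectation over $w$ to finish.
\end{proof}

The next two proofs use the classical identity \cite{saff}
\begin{equation}\label{eq:equilibrium}
\int_{-1}^1\log|y-x|\,d\nu(x)=-\log2\qquad\text{for all }y\in[-1,1].
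\end{equation}
For an interval $I\subset[-1,1]$ with $\nu(I)>0$, let $V_I(y)=\nu(I)^{-1}\int_I\log|y-x|\,d\nu(x)$. This function is continuous. It is nonincreasing to the left of $I$ and nondecreasing to the right of $I$. By \eqref{eq:equilibrium},
\[
\nu(I)V_I(y)=-\log2-\int_{[-1,1]\setminus I}\log|y-x|\,d\nu(x),
\]
and the last integral is concave in $y\in I$. So $V_I$ is convex on $I$. Taking $I=C_k$, we conclude that
\begin{equation}\label{eq:unimodal}
V_k\text{ is nonincreasing on }[-1,c_k]\text{ and nondecreasing on }[c_k,1].
\end{equation}
The same formula shows that $V_0$ is strictly increasing on $C_0$ and $V_K$ is strictly decreasing on $C_K$. Hence $-1=c_0\le c_1\le\dots\le c_K=1$.

\begin{proof}[Proof of Proposition~\ref{prop:zygmund}]
Let $u$ equal $v_i$ on $(c_{i-1},c_i)$ and vanish outside $[-1,1]$. Put
\[
S(x)=\sum_{i=1}^Kv_i\log\left|\frac{x-c_i}{x-c_{i-1}}\right|.
\]
Then $S_k(v)$ is the $\nu$-average of $S$ over $C_k$. By Jensen's inequality,
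\[
\sum_kw_ke^{\theta S_k(v)}\le\int e^{\theta S}\,d\nu=:1+A .
\]
It suffices to show that $A\le17\theta^2\int u^2\,d\nu$.

We first establish Zygmund's identity in this setting:
\begin{equation}\label{eq:zygmund}
\int e^{\theta S}\cos(\pi\theta u)\,d\nu=1 .
\end{equation}
Let $h(z)=\sum_iv_i\,\mathrm{Log}\big((z-c_i)/(z-c_{i-1})\big)$, with the principal branch. This function is analytic off $[-1,1]$ and vanishes at infinity. At a point $x\in[-1,1]$ other than the $c_k$, its limits from above and below are $S(x)\pm\mathrm i\pi u(x)$.

The map $z(\zeta)=(\zeta+1/\zeta)/2$ sends the punctured unit disc onto the complement of $[-1,1]$. It sends the uniform law on the circle to $\nu$. So $f(\zeta)=\exp(\theta h(z(\zeta)))$ is analytic in the disc, with $f(0)=1$.

To pass to the boundary, write $|e^{\theta h(z)}|=\prod_t|z-t|^{\gamma_t}$. Here $t$ runs over the jump points of $u$, and $\gamma_t=\theta(u(t-)-u(t+))$. We have $|\gamma_t|\le2/5$ at interior points and $|\gamma_t|\le1/5$ at $\pm1$. Also,
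\[
z(\zeta)-\cos s=\frac{(\zeta-e^{\mathrm is})(\zeta-e^{-\mathrm is})}{2\zeta}.
\]
It follows that on $1/2\le|\zeta|\le1$, the function $|f|$ is at most a constant times $\prod_j|\zeta-\zeta_j|^{-2/5}$, for finitely many distinct points $\zeta_j$ of the circle. Since $|re^{\mathrm is}-\zeta_j|\ge|e^{\mathrm is}-\zeta_j|/2$ for $r\le1$, dominated convergence applies to the mean value formula for $f$ on the circle of radius $r\uparrow1$. Taking real parts gives \eqref{eq:zygmund}. The same bound shows that $A<\infty$.

Next, \eqref{eq:equilibrium} gives $\int S\,d\nu=0$, so $A=\int(e^{\theta S}-1-\theta S)\,d\nu$. For all real $s$ we have $e^s\ge2s$, which rearranges to $e^s\le2+2(e^s-1-s)$. Combining this with \eqref{eq:zygmund} and $|u|\le B$,
\[
A=\int e^{\theta S}\big(1-\cos(\pi\theta u)\big)\,d\nu
\le\frac{\pi^2\theta^2}2\int u^2e^{\theta S}\,d\nu
\le\pi^2\theta^2\left(\int u^2\,d\nu+B^2A\right).
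\]
Since $\theta B\le1/5$ and $\pi^2/(1-\pi^2/25)<17$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Let $I=C_a\cup\dots\cup C_b$ and $V=V_I=\sum_{k\in J}w_kV_k/w(J)$. Put $\Delta_i=V(c_i)-V(c_{i-1})$, so that the quantity to be bounded is $\sum_im_i\Delta_i$.

By \eqref{eq:unimodal}, $\Delta_i\le0$ for $i\le a$ and $\Delta_i\ge0$ for $i>b$. The points $c_a,\dots,c_b$ lie in $I$, where $V$ is convex. Hence $\sum_{a<i\le b}|\Delta_i|\le2\omega$, where $\omega=\max_IV-\min_IV$. Using \eqref{eq:bracket} and telescoping,
\begin{equation}\label{eq:drift}
\sum_im_i\Delta_i\ge\eta\big(V(-1)+V(1)-V(c_a)-V(c_b)\big)-6\eta\omega .
\end{equation}

Substitute $x=-\cos s$. Then $I$ becomes an interval $I'\subset[0,\pi]$ of length $\rho=\pi w(J)$, and $\nu$-averages over $I$ become uniform averages over $I'$. Let $M=\max_{I'}\sin$. By concavity, the sine on $I'$ lies above $M$ times a tent function of height one. The logarithm of such a tent has average $-1$. So the average of $\log\sin$ over $I'$ is at least $\log M-1$. Since $1-x^2=\sin^2s$, this gives
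\[
V(-1)+V(1)\ge2\log M-2 .
\]

For $s,t\in I'$, concavity of the sine also gives
\[
\tfrac12|s-t|\sin s\le|\cos s-\cos t|\le\rho M .
\]
The average of $\log|s-t|$ over $s\in I'$ is smallest when $t$ is the midpoint, where it equals $\log(\rho/2)-1$. Therefore
\[
\log(\rho M)-2-2\log2\le V(y)\le\log(\rho M)\qquad\text{for }y\in I .
\]
In particular $\omega\le2+2\log2$. Substituting into \eqref{eq:drift},
\[
\sum_im_i\Delta_i\ge2\eta\left(\log\frac1{w(J)}-\log\pi-7-6\log2\right),
\]
and $\log\pi+7+6\log2<13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $\Phi_t$ and $\psi_t$ be the values of $\log(1/w(J))$ and $\psi$ after $t$ steps, and let $\theta_t$ be the next step size. Jensen's inequality on $J$ gives
\[
\Phi_{t+1}\le\Phi_t-\frac{\theta_t}{w(J)}\sum_{k\in J}w_kS_k(X)+\log\sum_kw_ke^{\theta_tS_k(X)} .
\]
The new observation is independent of $w$, and $S_k$ is linear in its argument. The numbers $\nu([c_{i-1},c_i])$ sum to one. Propositions~\ref{prop:zygmund} and~\ref{prop:drift} therefore yield
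\[
\E\Phi_{t+1}-13\le(1-2\theta_t\eta)(\E\Phi_t-13)+17\theta_t^2\sigma^2 .
\]
We have $2\theta_t\eta\le2/5$ and $17\theta_t^2\sigma^2\le\theta_t\eta\psi_t$. Since $\Phi_0\le\log(K+1)\le\psi_0$, induction gives $\E\Phi_t-13\le\psi_t$ for all $t$. At termination $\psi_t\le1$, so $\E\Phi_t\le14$.

It remains to count the steps. A step with $\theta_t=1/(5B)$ lowers $\log\psi$ by at least $\eta/(5B)$. There are at most $1+5(B/\eta)\ell(K)$ such steps. Any other step raises $1/\psi$ by at least $\theta_t\eta/\psi_t=\eta^2/(17\sigma^2)$. There are at most $1+17\sigma^2/\eta^2$ of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\eta=\eps/4$ and $B'=\min\{B,\sigma^2/\eta\}$, so that $B'\ge\sigma$. Clip each coordinate to $[-B',B']$. This does not increase second moments. It changes nothing if $B'=B$, and otherwise it changes each mean by at most $\sigma^2/B'=\eta$. So the clipped mean satisfies \eqref{eq:bracket}, with $J$ defined from $\mu$ by \eqref{eq:J}.

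Run Algorithm~\ref{alg:weights} on clipped observations, with $B'$ in place of $B$. From new, unclipped observations, form median-of-means estimates satisfying \eqref{eq:pointwise} with $\beta=\delta/43$. By Theorems~\ref{thm:bisect} and~\ref{thm:weights}, Algorithm~\ref{alg:bisect} fails with probability at most $2\beta(1+14/\log2)\le\delta$. The two stages together use at most $CN$ observations.
\end{proof}

\subsection{Lower bounds and examples}

\begin{proof}[Proof of Proposition~\ref{prop:erasure}]
For $i,k\in\{1,\dots,2^D\}$, let $e_j\in\{-1,0,1\}$ be the $j$th binary digit of $i-1$ minus the $j$th binary digit of $k-1$, with the most significant digit first. Then
\[
\sgn(i-k)=\sum_{j=1}^De_j\prod_{l<j}(1-|e_l|).
\]
Let $\xi_1,\dots,\xi_D$ be independent Bernoulli$(2/3)$ variables, shared by all $i$. Define
\[
Y_i=\sum_{j=1}^D\tfrac32\xi_je_j\prod_{l<j}\big(1-\tfrac32\xi_l|e_l|\big).
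\]
By independence, $\E Y_i=\sgn(i-k)$. The $r$th nonzero term of the sum has absolute value $\frac32\,2^{-(r-1)}$, so $|Y_i|\le3$. The whole vector $Y$ is a function of $\xi$ and of the digits of $k-1$ at positions where $\xi_j=1$. Call those digits \emph{revealed}.

Let $P_k$ be the law of $X=\xi_0AY/3$, where $\xi_0$ is an independent Bernoulli variable with mean $q=6\eps/A$. This gives the first property.

For the second, call an observation \emph{active} if $\xi_0=1$. Tell the procedure which observations are active, and give it $\xi$ and the revealed digits for each active one. This information determines the sample. Let $T$ be the number of active observations, and let $U$ be the number of digits that none of them reveals. Given the information, $k$ is uniform on $2^U$ values. So the conditional probability of success is at most $2^{1-U}$.

Given $T$, the count $U$ is Binomial$(D,3^{-T})$. Hence
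\[
\E[2^{-U}\mid T]=\big(1-3^{-T}/2\big)^D\le\exp\big(-3^{-T}D/2\big).
\]
By Markov's inequality, $T\le4nq$ with probability at least $3/4$. The bound on $n$ gives $4nq\le0.4\log D$, so on this event $3^T\le\sqrt D\le D/6$. The probability of success is therefore at most $1/4+2e^{-3}<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let all coordinates equal one variable $Z\in\{-\sigma,\sigma\}$, whose mean is either $2\eps$ or $-2\eps$. The only $\eps$-crossing is $0$ in the first case and $K$ in the second. With $\gamma=2\eps/\sigma\le1/3$, the Kullback--Leibler divergence between the two laws is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

For any test between laws $P$ and $Q$, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ \cite[Ch.~2]{tsybakov}. Therefore
\begin{equation}\label{eq:twopoint}
n\ge\frac{\sigma^2}{12\eps^2}\log\frac1{4\delta}\ge\frac{\sigma^2}{36\eps^2}\log\frac1\delta .
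\end{equation}

Let $D=\lfloor\log_2K\rfloor$. If $D<36$, then $\ell(K)$ is bounded and \eqref{eq:twopoint} already gives $n\ge cN$. Otherwise apply Proposition~\ref{prop:erasure} with $A=\min\{B,\sigma^2/(6\eps)\}$, which is at least $6\eps$. Set any coordinates beyond $2^D$ equal to $2\eps$. Since $\E X_i^2\le6\eps A\le\sigma^2$, these laws belong to $\M(K,\sigma,B)$.

Under $P_k$ the only $\eps$-crossings are $k-1$ and $k$. So a crossing $\hat k$ gives a pair $\{\hat k,\hat k+1\}$ that contains $k$. Hence $n>A\log(D)/(60\eps)$. Together with \eqref{eq:twopoint}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $X_i=\alpha-\eps-L(\lambda_i)$. Its law is in $\M(K,1,1)$. The two conclusions hold for $\hat\lambda=\lambda_{k+1}$ exactly when $k$ is an $\eps$-crossing, so Theorem~\ref{thm:upper} gives the upper bound.

Conversely, when $\alpha=1/2$, every law in $\M(K,1/4,1/4)$ arises in this way from losses in $[0,1]$. Apply Theorem~\ref{thm:lower}.
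\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
\emph{Upper bound.} If $K\le\sigma/\eps$, apply median-of-means to each coordinate with failure probability $\delta/K$.

Otherwise, note that $|\mu_i|\le\sigma$, and consider the levels $q=-\sigma+j\eps$ for $0\le j\le\lfloor2\sigma/\eps\rfloor$. The law of $X-q$ is in $\M(K,2\sigma,2B)$. Using the same data for every level, find an $(\eps/2)$-crossing $k_q$ of $\mu-q$ by Theorem~\ref{thm:upper}, with failure probability $\delta\eps/(3\sigma)$. All the searches succeed with probability at least $1-\delta$.

Let $q_i$ be the largest level with $k_q<i$, or $-\sigma$ if there is none. If $k_q<i$, then $\mu_i\ge q-\eps/2$. If $k_q\ge i$, then $\mu_i\le q+\eps/2$. Hence $\mu_i-3\eps/2\le q_i\le\mu_i+\eps/2$, and $q_i+\eps/2$ is within $\eps$ of $\mu_i$.

\emph{Lower bound.} Given an estimate $\muhat$ within $\eps$ of $\mu$, the first $k$ with $\muhat_{k+1}>0$ is an $\eps$-crossing. So $n\ge cN$ by Theorem~\ref{thm:lower}.

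Now let $M=\min\{K,\lfloor\sigma/(6\eps)\rfloor\}$. Define a base law whose first $M$ coordinates are independent, take the values $\pm\sigma$, and have means $3\eps(i-1)$. Any remaining coordinates equal $\sigma$. For $j\le M$, the $j$th alternative raises the $j$th mean by $3\eps$. All these laws belong to the class, and their means are $3\eps$ apart in the supremum norm.

The Kullback--Leibler divergence of each alternative from the base law is at most its chi-squared divergence, which is at most $12\eps^2/\sigma^2$. Fano's inequality gives
\[
12n\eps^2/\sigma^2\ge(1-\delta)\log M-\log2 .
\]
Since $\min\{K,\sigma/\eps\}\le12M$, combining this with $n\ge cN$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
We may take $\sigma=1$. For the upper bound, repeat the proof of Theorem~\ref{thm:upper} with $B'=\eta^{-1/(p-1)}$. Clipping changes each mean by at most $(B')^{1-p}=\eta$, and $B'/\eta\le16\,\eps^{-p/(p-1)}$.

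For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with $A=(6\eps)^{-1/(p-1)}$. Then $\E|X_i|^p\le6\eps A^{p-1}=1$, and $A/\eps\ge\eps^{-p/(p-1)}/6$.
\end{proof}

\subsection{Monotone equations}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, upper bound]
Set $\eta=\eps/32^d$ and $\Lambda=dH$. Then $\|G(x)-G(y)\|_1\le\Lambda\|x-y\|_\infty$. Let $\Ghat$ be the coordinatewise median-of-means estimate of $G$, with $\lceil8\log(d/\beta)\rceil$ groups of size $\lceil4d^2\sigma^2/\eta^2\rceil$. Call $\Ghat$ \emph{accurate at $x$} if $\|\Ghat(x)-G(x)\|_1\le\eta$. At each fixed $x$, this holds with probability at least $1-\beta$.

\medskip\noindent\emph{Residuals.}
A \emph{box} $\Omega$ is a product of closed intervals, which may be single points or unbounded. Its dimension is the number of sides that are not points. Coordinate $l$ is \emph{free} at $y\in\Omega$ if $G_l(y)\ne0$ and a small move of $y_l$ in the direction $-\sgn G_l(y)$ stays in $\Omega$. Define
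\[
\res_\Omega(y)=\sum_{l\text{ free}}|G_l(y)| .
\]
A \emph{solution} on $\Omega$ is a point with zero residual. A compact box has one, namely a Brouwer fixed point of $y\mapsto\mathrm{Proj}_\Omega(y-G(y))$. If $x^*$ is a solution on $\Omega$, monotonicity gives
\begin{equation}\label{eq:minty}
\langle G(y),y-x^*\rangle\ge\langle G(x^*),y-x^*\rangle\ge0\qquad\text{for all }y\in\Omega .
\end{equation}

\medskip\noindent\emph{The procedure.}
A call $\textsc{Solve}(\Omega,c,r)$ is \emph{valid} if the point $c$ lies in $\Omega$ and some solution $x^*$ on $\Omega$ has $\|x^*-c\|_\infty\le r$. Let $m$ be the dimension of $\Omega$. If $m=0$, return $c$. Otherwise set $\tau=32^{m-1}\eta$ and repeat the following round.
\begin{enumerate}
\item Let $Q=\Omega\cap(c+[-2r,2r]^d)$.
\item If $r\le\eta/\Lambda$, return a vertex of $Q$. Its $l$th coordinate is the lower endpoint of the $l$th side if $\Ghat_l(c)\ge0$, and the upper endpoint otherwise.
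\item For each side $j$ of $\Omega$ that is not a point, let $Q_j=Q\cap\{x_j=c_j\}$ and $y=\textsc{Solve}(Q_j,c,2r)$. If $|\Ghat_j(y)|\le13\tau$, return $y$. Otherwise record $s_j=\sgn\Ghat_j(y)$.
\item For each such $j$, round $c_j-3s_jr/8$ to the nearest multiple of $r/4$, and project it onto the $j$th side of $\Omega$. These values form the new center $c$. Replace $r$ by $3r/4$.
\end{enumerate}
The inner calls are valid, because $Q_j$ is a compact box that contains $c$ and lies within $2r$ of it. They have dimension $m-1$.

We output $\textsc{Solve}(\R^d,0,R)$, which is a valid call. Every call starts with radius at most $2^dR$. So every call has at most $L$ rounds, where
\[
L\le2+\log_{4/3}(2^dR\Lambda/\eta)\le Cd\log(HR/\eps).
\]

\medskip\noindent\emph{Correctness on accurate estimates.}
We claim that a valid call returns a point with $\res_\Omega\le32^m\eta$, provided $\Ghat$ is accurate wherever it is evaluated. We use induction on $m$, the case $m=0$ being trivial. Fix a solution $x^*$ for the call. We show along the way that $\|x^*-c\|_\infty\le r$ holds in every round.

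Consider step 3, and write $v=G(y)$. By induction, $\res_{Q_j}(y)\le\tau$. Each coordinate $l\ne j$ falls into one of three cases.
\begin{itemize}
\item If $l$ is free in $Q_j$, then $v_l(y_l-x^*_l)\le3r|v_l|$.
\item If $l$ is free in $\Omega$ but not in $Q_j$, then $y_l=c_l-2r\sgn v_l$. Hence $v_l(y_l-x^*_l)\le-r|v_l|$.
\item If $l$ is not free in $\Omega$, then $v_l(y_l-x^*_l)\le0$.
\end{itemize}
Let $W$ be the sum of $|v_l|$ over the second case. Then \eqref{eq:minty} gives
\begin{equation}\label{eq:cut}
0\le v_j(c_j-x^*_j)+3r\tau-rW .
\end{equation}
Consequently $W\le|v_j|+3\tau$, and
\[
\res_\Omega(y)\le|v_j|+\tau+W\le2|v_j|+4\tau .
\]

If step 3 returns $y$, then $|v_j|\le14\tau$, so $\res_\Omega(y)\le32\tau$, as claimed. Otherwise $|v_j|\ge12\tau$ and $\sgn v_j=s_j$. Then \eqref{eq:cut} gives $-r\le s_j(x^*_j-c_j)\le r/4$. So $c_j-3s_jr/8$ is within $5r/8$ of $x^*_j$. Rounding adds at most $r/8$, and projection does not increase the distance. This maintains the invariant.

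Now consider step 2, with returned vertex $y$. Let $e_l=|G_l(y)-\Ghat_l(c)|$ and $e^*_l=|G_l(x^*)-\Ghat_l(c)|$. Then $\sum_le_l\le3\eta$ and $\sum_le^*_l\le2\eta$. Take a coordinate $l$ that is free at $y$ in $\Omega$, and suppose by symmetry that $y_l$ was chosen as the lower endpoint, so $\Ghat_l(c)\ge0$.

If $G_l(y)<0$, then $|G_l(y)|\le e_l$. If $G_l(y)>0$, then $y_l$ is not the lower endpoint of the side of $\Omega$, so $y_l=c_l-2r<x^*_l$. As $x^*$ is a solution, this forces $G_l(x^*)\le0$, and so $G_l(y)\le e_l+e^*_l$. In total $\res_\Omega(y)\le5\eta\le32^m\eta$, which proves the claim.

\medskip\noindent\emph{A deterministic set of evaluation points.}
For each valid call, fix a solution $x^*$ depending only on $G$ and the arguments of the call. The radii of its rounds are deterministic. Call a center \emph{admissible} in the first round if it is the given one. In a later round with radius $r$, call it admissible if each non-constant coordinate is the projection onto its side of a multiple of $r/3$ within $r$ of $x^*_j$. Each round has at most $7^m$ admissible centers.

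Define a set $\mathcal P$ for each valid call by induction on $m$. For $m=0$, let $\mathcal P=\{c\}$. For $m\ge1$, take the union of the following sets over all rounds and admissible centers:
\begin{itemize}
\item in the last round, the center and the vertices of $Q$;
\item in earlier rounds, the sets $\mathcal P$ of the $m$ inner calls.
\end{itemize}
The set $\mathcal P$ does not depend on the data.

Suppose $\Ghat$ is accurate on $\mathcal P$. By induction on the dimension and the round, the correctness argument shows that every center is admissible, and that every evaluated or returned point lies in $\mathcal P$. So the conclusion of the claim holds.

Let $N_m$ be the largest size of $\mathcal P$ in dimension $m$. Then $N_0=1$ and
\[
N_m\le L\,7^m\max\{mN_{m-1},\,1+2^m\}\le L\,21^mN_{m-1}.
\]
Hence $N_d\le(21^dL)^d$. Choose $\beta=\delta/(21^dL)^d$. By a union bound, $\Ghat$ is accurate on the set $\mathcal P$ of the top call with probability at least $1-\delta$. On that event,
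\[
\|G(\hat x)\|_2\le\|G(\hat x)\|_1=\res_{\R^d}(\hat x)\le32^d\eta=\eps .
\]
The number of observations is at most
\[
C\,d^2\,32^{2d}\,\frac{\sigma^2}{\eps^2}\left(d^2+d\log\log\frac{HR}\eps+\log\frac1\delta\right),
\]
which is at most $C^dN'$ after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, lower bound]
It suffices to treat $d=1$, since the losses may be taken to depend on one coordinate only. Given a continuous $g$, use the loss $x\mapsto\int_0^xg$. It carries the same information as $g$, and its mean is convex when $G$ is nondecreasing.

First let $g(x)=2\eps x/R+Z$, with $Z$ as in the proof of Theorem~\ref{thm:lower}. The two mean functions are $H$-Lipschitz and vanish at $\mp R$. Their sets $\{|G|\le\eps\}$ are disjoint. So \eqref{eq:twopoint} holds.

Next let $D=\lfloor\log_2(HR/(2\eps))\rfloor$. If $D<36$, then \eqref{eq:twopoint} already gives $n\ge cN'$. Otherwise take $X\sim P_k$ from Proposition~\ref{prop:erasure}, with $A=\sigma^2/(6\eps)$. Let $g$ equal $X_i$ at $x_i=2\eps i/H$ for $1\le i\le2^D$. Interpolate linearly between these points, and extend by constants outside them.

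Then $\E g(x)^2\le\sigma^2$ for all $x$. The mean $G$ is nondecreasing and $H$-Lipschitz, and it vanishes at $x_k\le R$. If $|G(\hat x)|\le\eps$, then the projection of $\hat x$ onto $[x_1,x_{2^D}]$ is within $\eps/H$ of $x_k$. This leaves at most two possible values of $k$. By Proposition~\ref{prop:erasure}, $n>\sigma^2\log(D)/(360\eps^2)$. Together with \eqref{eq:twopoint}, this gives $n\ge cN'$.
\end{proof}

\end{document}
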